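# The Complexity of Decision-Theoretic Classification with Arbitrary Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of maximizing expected test-set utility when the metric is an arbitrary function of the confusion matrix and the number of classes $K$ is fixed. Let $L=\log(1/\varepsilon)$. Regret $\varepsilon$ can be attained in polynomial time multiplied by $2^{O(L^2)}$ for two classes, and by $2^{O(L^K/\log^{K-1}L)}$ for $K\ge3$. No monotonicity, concavity or continuity is required. Under the Exponential Time Hypothesis, these exponents are optimal up to a constant factor for every $K\ge2$. The algorithm replaces the probability ranking principle by a shortlist of predictions that serves all metrics at once. For Lipschitz metrics it attains regret $o(1/n)$ on $n$ test instances in polynomial time, whereas the usual approximation through the expected confusion matrix guarantees $O(1/\sqrt n)$. This power of $n$ is also optimal: under the same hypothesis, regret $n^{-1-\kappa}$ requires superpolynomial time for every $\kappa>0$, already for worst-class recall with three classes.

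## 1 Introduction

Classifiers are often judged by a nonlinear function of the whole confusion matrix. Examples include the F-measure, the recall of the worst class, and the indicator that several error rates all meet their targets. Such metrics are *non-decomposable*, and the best label for one test instance depends on the labels given to the others.

Two frameworks are used to study these metrics (Ye et al., 2012). Empirical utility maximization (EUM) applies the metric to the population confusion matrix. It has a general multiclass theory based on cost-sensitive classifiers (Narasimhan et al., 2015). Decision-theoretic analysis (DTA), also called expected test utility, maximizes the expected value of the metric on a given test set. It is a search over $K^n$ predictions.

Natarajan, Koyejo, Ravikumar and Dhillon (2015) solved the DTA problem for binary metrics that are *TP monotonic*. For these metrics the probability ranking principle (PRP) of Lewis (1995) holds, so only $n+1$ predictions need to be compared. They asked whether optimal multiclass predictions have a simple form and can be found efficiently. Their analysis also leaves open the general binary metric.

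In this paper we settle the dependence of the running time on the accuracy, for the class of all metrics and every fixed $K$. One feature of the PRP survives in full generality: a short list of candidates can be computed before the metric is known. The length of the list is polynomial in $n$ and quasi-polynomial in $1/\varepsilon$. We then show that no algorithm can improve its exponent by more than a constant factor, unless the Exponential Time Hypothesis (ETH) fails. Finally, we show that monotonicity does not restore tractability once there are three classes.

**Related Work:** Dembczyński et al. (2017) and Schultheis et al. (2023) replace the confusion matrix by its expectation, at a cost of $O(n^{-1/2})$ under Lipschitz-type conditions. Wang and Dai (2025) treat multiclass Dice and Jaccard scores by a greedy method. Kotłowski et al. (2026) bound online DTA regret on iid test sets by $O(\log n/n)$ for smooth concave metrics and by $\tilde O(n^{-1/2})$ for linear-fractional ones.

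Our algorithm builds on the moment matching and covers developed for anonymous games (Daskalakis and Papadimitriou, 2009; Daskalakis et al., 2016; Diakonikolas et al., 2016a,b). Its guarantee for bounded metrics is close to what the dynamic program of Diakonikolas et al. (2016b) provides. The addition here is that the error scales with the effect of a *single label*, which gives the $o(1/n)$ rate.

The lower bounds are our main contribution. Diakonikolas et al. proved lower bounds on the size of covers, which restrict only algorithms that enumerate a cover. Our bounds apply to all algorithms. Cheng et al. (2017) identified accuracy $1/n$ as a barrier for equilibria of anonymous games, and our padding step is in the spirit of their work; see Liu (2026) for recent work on that problem. Adding auxiliary points to cancel moments is an idea from hardness proofs for Reed–Solomon decoding (Gandikota et al., 2016; Wan and Zhang, 2026).

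## 2 Preliminaries

Fix $K\ge2$. Implied constants may depend on $K$, and $\log$ is to base two. A test set is described by rational probability vectors $\eta_1,\dots,\eta_n$, where $\eta_{ib}=\mathbb P(Y=b\mid x_i)$. The labels $y_i\sim\eta_i$ are independent. For a prediction $\mathbf s\in[K]^n$, the confusion matrix has entries
$$C_{ab}(\mathbf s,\mathbf y)=|\{i:s_i=a,\ y_i=b\}|.$$

A *metric* $\Psi$ is any function of this matrix. For computation it is given as a table of $n^{O(1)}$ rational numbers, and $N$ denotes the total input length. Utility and regret are
$$\mathcal U(\mathbf s)=\mathbf E\,\Psi(C(\mathbf s,\mathbf y)),\qquad \operatorname{reg}(\mathbf s)=\max_{\mathbf s'}\mathcal U(\mathbf s')-\mathcal U(\mathbf s).$$
The utility of a given prediction is computable in polynomial time by convolution.

**Definition 1 (Sensitivity).** The sensitivity $\lambda(\Psi)$ is the largest change in $\Psi$ caused by changing one true label.

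Thus $\lambda\le1$ for every metric with values in $[0,1]$, and $\lambda=O(1/n)$ for a Lipschitz function of $C/n$.

A binary metric is TP monotonic if it strictly increases with the number of true positives when the row and column sums of $C$ are fixed.

**Theorem (Natarajan et al., 2015).** *For a TP monotonic binary metric, some optimal prediction selects the $k$ instances most likely to be positive, for some $0\le k\le n$. It can be found in $O(n^3)$ operations.*

For $0<\varepsilon\le1/16$ and $L=\log(1/\varepsilon)$, define
$$H_K(\varepsilon)=\begin{cases}L^2,&K=2,\\ L^K/(\log L)^{K-1},&K\ge3.\end{cases}$$

**Theorem (Diakonikolas et al., Theorem 1.4 of both 2016a and 2016b).** *There is a set of $(n+1)^{O(1)}2^{O(H_K(\varepsilon))}$ distributions such that the law of the class counts of any $n$ independent labels in $[K]$ is within total variation distance $\varepsilon$ of one of them.*

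We use ETH through its consequence that 3-SAT with $m$ clauses has no deterministic $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001).

## 3 Shortlists for General Performance Metrics

The PRP provides a list of predictions that does not depend on which TP monotonic metric is used. Our first result provides such a list for all metrics. The proof is in Appendix A.

**Theorem 2 (Main Result 1).** *From $\eta_1,\dots,\eta_n$ and $\varepsilon$ one can compute, in time $N^{O(1)}2^{O(H_K(\varepsilon))}$, a list $\mathcal L$ of $n^{O(1)}2^{O(H_K(\varepsilon))}$ predictions such that, for every metric $\Psi$,*
$$\min_{\mathbf s\in\mathcal L}\operatorname{reg}(\mathbf s)\le\varepsilon\,\lambda(\Psi).$$

Evaluating each member of $\mathcal L$ gives regret at most $\varepsilon$ for any metric with values in $[0,1]$. Knowing the metric in advance does not permit a better exponent.

**Theorem 3 (Main Result 2).** *Fix $K\ge2$ and assume ETH. No algorithm with running time $N^{O(1)}2^{o(H_K(\varepsilon))}$ attains regret at most $\varepsilon$ for all test sets and all metrics with values in $[0,1]$. For $K\ge3$, this holds for one explicit metric that depends only on $n$ and $K$.*

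In particular, there is no fully polynomial approximation scheme, even for two classes. The proof is in Appendix B.

The exponent has a simple origin when $K\ge3$. At accuracy $\varepsilon$, a metric can detect about $(L/\log L)^{K-1}$ moments of the probabilities assigned to a predicted class, each to about $L$ bits. Using the Chinese remainder theorem, we encode a formula whose size is proportional to this total number of bits. The binary case gains a further factor of $\log L$ from a second construction.

### 3.1 Consequences for Specific Metrics

**Discontinuous metrics:** Theorem 2 applies directly to objectives such as the probability that every class reaches a prescribed precision and recall on the test set.

**Lipschitz metrics:** The choice $L=(\log n)^{1/K}$ gives $H_K(\varepsilon)\le\log n$, and hence the following.

**Corollary 4.** *If $\lambda(\Psi)=O(1/n)$, then regret $O\big(n^{-1}2^{-(\log n)^{1/K}}\big)=o(1/n)$ is attainable in polynomial time on every test set.*

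**Worst-class recall:** Let $p_c=\sum_aC_{ac}$ and $\Psi_{\min}(C)=\min_c C_{cc}/p_c$, with $0/0=1$. Call a test set *balanced* if $\sum_i\eta_{ic}\ge n/(2K)$ for every $c$. The metric
$$1-\max_c\frac{p_c-C_{cc}}{\max\{p_c,\ n/(4K)\}}$$
has sensitivity $O(1/n)$. On a balanced test set, Hoeffding's inequality shows that it equals $\Psi_{\min}$ with probability $1-e^{-\Omega(n)}$. Corollary 4 therefore gives regret $o(1/n)$ for $\Psi_{\min}$. The next result, proved in Appendix B.3, shows that the power of $n$ cannot be improved.

**Theorem 5 (Main Result 3).** *Fix $K\ge3$ and $\kappa>0$, and assume ETH. No algorithm with running time $N^{o(\log N/\log\log N)}$ attains regret at most $n^{-1-\kappa}$ for $\Psi_{\min}$ on all balanced test sets.*

For $K=2$, adding an arbitrarily small positive multiple of the true positives makes $\Psi_{\min}$ TP monotonic. Its exact optimum is therefore found in cubic time. A third class destroys this tractability, although correcting an error still never lowers the metric. Under ETH, no rule for generating candidates in polynomial time can play the role of the PRP for this metric.

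## 4 Algorithms

We now construct the list of Theorem 2. For a sufficiently large constant $A$, set
$$R=K+4,\qquad Q=\lceil4Kn/\varepsilon\rceil,\qquad h=1/\lceil A(\log Q)^K/\varepsilon\rceil,\qquad\tau=h^{R+1}.$$

The *type* of an instance is its most probable class, with ties broken by index. Two instances share a *bucket* if they have the same type and, in each coordinate $j$, either both have probability zero or both have the same value of $\lfloor\log_{1+h}\eta_{ij}\rfloor$.

For a set $S$ of instances, let $P_S$ be the law of its vector of class counts. Let $\operatorname{mom}(S)$ be the collection of sums $\sum_{i\in S}\eta_i^\alpha$ over multi-indices with $|\alpha|\le R$.

A prediction, possibly partial, has $K^2$ *blocks*. The block $S_{ab}$ consists of the instances of type $b$ that are predicted as $a$. The *signature* of the prediction is $(\operatorname{mom}(S_{ab}))_{a,b}$. The *distance* between two predictions is $\max_{a,b}\|P_{S_{ab}}-P_{S'_{ab}}\|_1$.

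**Algorithm 1: Computing the shortlist**

1. Round each $\eta_i$ to a probability vector with denominator $Q$, moving it by at most $K/Q$ in total variation. Use the rounded vectors from now on.
2. For each bucket, find one assignment of its instances for every attainable signature. Signatures are additive, so it suffices to add instances one at a time and keep one representative of each signature.
3. Let $\mathcal L$ contain the empty assignment. For each bucket in turn:
   - Extend every member of $\mathcal L$ by every assignment found for that bucket.
   - Scan these candidates. Discard any that has the same signature as, and distance at most $\tau$ from, a candidate already kept. The kept candidates form the new $\mathcal L$.
4. Return $\mathcal L$.

**Consistency:** Suppose the list is built and evaluated with estimates $\hat\eta_i$. Coupling the labels shows that every utility changes by at most $\frac12\lambda(\Psi)\sum_i\|\hat\eta_i-\eta_i\|_1$. Hence the selected prediction satisfies
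$$\operatorname{reg}(\hat{\mathbf s})\le\lambda(\Psi)\Big(\varepsilon+\sum_i\|\hat\eta_i-\eta_i\|_1\Big).$$

## 5 Conclusions and Future Work

For every fixed number of classes, all bounded confusion-matrix metrics admit an approximation scheme, and under ETH its optimal exponent is $H_K(\varepsilon)$. For Lipschitz metrics with at least three classes, the best power of $n$ attainable in polynomial time is $n^{-1}$.

These are worst-case results, and the degree of the polynomial in Algorithm 1 is large. A practical algorithm with regret close to $1/n$ would be useful. It also remains to find the exact exponent for worst-class recall, and to decide how much easier the problem becomes on iid test sets from a fixed distribution.

## Appendix A

### A.1 Two Lemmas on Moments

The first lemma uses an expansion in the style of Roos (2002). See Han and Niles-Weed (2024) for similar bounds on symmetric polynomials of centered variables.

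**Lemma 6.** *If $h\le1/4$ and $S,S'$ lie in one bucket with $\operatorname{mom}(S)=\operatorname{mom}(S')$, then $\|P_S-P_{S'}\|_1\le4(2h)^{R+1}$.*

*Proof.* Let $k=|S|\ge1$, and let $q$ be the common mean probability vector. Discard the coordinates where $q$ is zero. Then $|\eta_{ij}-q_j|\le hq_j$. The generating function of $P_S$ is
$$\prod_{i\in S}\langle\eta_i,z\rangle=\sum_{r=0}^k\langle q,z\rangle^{k-r}\,e_r\big(\langle\eta_i-q,z\rangle:i\in S\big),$$
where $e_r$ is the elementary symmetric polynomial. By Newton's identities, the terms with $r\le R$ depend only on $\operatorname{mom}(S)$. Write the term of order $r\ge1$ as $F(z)=\sum_ca_cz^c$. It suffices to prove $\sum_c|a_c|\le(2h)^r$.

Let $Z$ be a standard complex Gaussian vector. Its monomials are orthogonal, with $\mathbf E|Z^c|^2=c!$. The variables $\omega_i=\langle\eta_i-q,Z/\sqrt q\rangle$ sum to zero and have variance at most $h^2$. They are jointly independent of $\langle\sqrt q,Z\rangle$, which has variance one. Cauchy–Schwarz with the multinomial weights $k!\,q^c/c!$ gives
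$$\Big(\sum_c|a_c|\Big)^2\le\frac{\mathbf E|F(Z/\sqrt q)|^2}{k!}=\frac{(k-r)!}{k!}\,\mathbf E|e_r(\omega)|^2.$$

Put $V=\sum_i|\omega_i|^2$. Since $\sum_i\omega_i=0$, we have $\prod_i|1+t\omega_i|^2\le e^{|t|^2V}$ for complex $t$. Cauchy's estimate on the circle $|t|^2=r/V$ gives $|e_r(\omega)|^2\le(eV/r)^r$. By Jensen's inequality, $\mathbf EV^r\le(kh^2)^rr!$. The last display is therefore at most $(ekh^2/r)^r/\binom kr\le(eh^2)^r$. ∎

**Lemma 7.** *Let $S,S'$ consist of instances of one type, with $\operatorname{mom}(S)=\operatorname{mom}(S')$ and $\|P_S-P_{S'}\|_1\le\Delta$. If a function $f$ of the class counts changes by at most one when one label changes, then $|\mathbf E_{P_S}f-\mathbf E_{P_{S'}}f|=O(\Delta^{1/4})$.*

*Proof.* Let $b$ be the type. Drop coordinate $b$, leaving $d=K-1$ counts. Order them so that their common means satisfy $\mu_1\le\dots\le\mu_d$. The function $f$ is 1-Lipschitz for the $\ell_1$ norm, and we extend it to $\mathbb R^d$ with the same constant. Write $f(x)-f(\mu)=\sum_jf_j(x)$, where
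$$f_j(x)=f(\mu_1,\dots,\mu_{j-1},x_j,\dots,x_d)-f(\mu_1,\dots,\mu_j,x_{j+1},\dots,x_d).$$

Let $\Delta_j\le\Delta$ be the $\ell_1$ distance between the two laws of $(x_j,\dots,x_d)$. We have $|f_j|\le|x_j-\mu_j|$ and $\operatorname{Var}x_j\le\mu_j$. By Cauchy–Schwarz, the two expectations of $f_j$ differ by at most $(2\mu_j\Delta_j)^{1/2}$. It therefore suffices to prove $\mu_j^2\Delta_j=O(1)$. We may assume $\nu:=\mu_j\ge1$.

Below, $l$ ranges over $j,\dots,d$. For $\theta_l\in[-\pi,\pi]$, put
$$w_i=\sum_l\eta_{il}(e^{\mathrm i\theta_l}-1),\qquad q=\sum_l\mu_l\theta_l^2.$$
For either set, the characteristic function is $\prod_i(1+w_i)$. Since $|w_i|^2\le\sum_l\eta_{il}\theta_l^2$, we have $\sum_i|w_i|^2\le q$ and $|w_i|^2\le q/\nu$. Also
$$|1+w_i|^2\le1-2\eta_{ib}\sum_l\eta_{il}(1-\cos\theta_l),$$
and $\eta_{ib}\ge1/K$. Both characteristic functions thus have modulus at most $e^{-cq}$, for a constant $c>0$.

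If $q\le\nu/4$, expand $\sum_i\ln(1+w_i)$ for the two sets. The expansions agree through order $R$, so they differ by at most $2q(q/\nu)^{(R-1)/2}$. The characteristic functions then differ by $O(\nu^{-(R-1)/2}e^{-cq/2})$. If $q>\nu/4$, the modulus bound gives the same estimate. By Parseval's identity, the squared $\ell_2$ distance between the laws is $O(\nu^{1-R}\prod_l\mu_l^{-1/2})$.

The box $|x_l-\mu_l|\le\nu\sqrt{\mu_l}$ contains at most $(3\nu)^d\prod_l\sqrt{\mu_l}$ lattice points. By Chebyshev's inequality, each law has mass at most $d/\nu^2$ outside it. Cauchy–Schwarz inside the box gives $\Delta_j=O(\nu^{(d+1-R)/2}+\nu^{-2})=O(\nu^{-2})$. ∎

### A.2 Proof of Theorem 2

**Accuracy.** By coupling, Step 1 changes every utility by at most $\varepsilon\lambda/4$. After rounding there are $G=O((\log Q/h)^K)$ buckets.

Suppose $g$ buckets have been processed. Then every assignment of those buckets has a representative in $\mathcal L$ with the same signature and at distance at most $g(\tau+4(2h)^{R+1})$. This follows by induction from Lemma 6, because signatures add and $\ell_1$ distance is subadditive under convolution.

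The final distance is $\Delta=O((\log Q)^Kh^5)=O((\varepsilon/A)^5)$. The blocks of a prediction have independent counts. Replace their laws one at a time, conditioning on the other blocks and applying Lemma 7. The utility of a prediction and that of its representative differ by $O(\lambda\Delta^{1/4})$, which is at most $\varepsilon\lambda/2$ for large $A$. Adding the two rounding errors gives regret at most $\varepsilon\lambda$.

**Running time.** Each entry of a signature is a multiple of $Q^{-R}$ in $[0,n]$, so there are $(n/\varepsilon)^{O(1)}$ signatures. Map each block law to a nearest member of a total variation $\tau/4$-cover. Two kept assignments with the same signature have different images, since otherwise their distance would be at most $\tau$. The cover theorem gives
$$|\mathcal L|\le(n/\varepsilon)^{O(1)}2^{O(H_K(\tau))}$$
at every stage. Since $\log(1/\tau)=O(L+\log\log(4n))$, we have
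$$H_K(\tau)=O\big(H_K(\varepsilon)+(\log\log(4n))^K\big)=O(H_K(\varepsilon)+\log n).$$
All laws and distances are computed exactly by convolution. ∎

## Appendix B

Each reduction below runs the assumed algorithm and checks whether its output encodes a satisfying assignment. This check never accepts an unsatisfiable formula, so we need only analyze satisfiable ones. The number of clauses $m$ is taken sufficiently large.

### B.1 Encoding a Formula in Moments

**Lemma 8.** *Fix $d\ge1$. From a 3-CNF formula with $m$ clauses one can compute, in polynomial time, a number $\gamma>0$ and nonnegative rational vectors $u_1,\dots,u_\ell\in\mathbb R^d$ with*
$$m\le\ell\le m^{O(1)},\qquad\sum_i\|u_i\|_1\le\tfrac14,\qquad\log(1/\gamma)=\Theta\big((m\log^dm)^{1/(d+1)}\big),$$
*that have the following properties. For $\sigma\in\{\pm1\}^\ell$, put $\phi_\sigma(t)=\sum_i\sigma_i\arctan\langle u_i,t\rangle$. Let $\mathbf E_t$ denote the average over $[0,1/\ell]^d$.*

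*(a) If the formula is satisfiable, some $\sigma$ with $\sum_i\sigma_i=0$ has $|\phi_\sigma(t)|\le|t_1|\gamma/\ell$ on $[-1,1]^d$.*

*(b) A satisfying assignment can be read off from any $\sigma$ with $\mathbf E_t\phi_\sigma^2<\gamma^2$.*

*Proof.* **Step 1: linear equations.** Represent variables and literals by signs, where "true" means equal to a reference sign $o$. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when
$$l_1+l_2+l_3+z+z'-o=0$$
can be solved in two fresh signs $z,z'$. Give each occurrence of a sign its own copy, and link the copies by a chain of equalities. The resulting system has $6m$ signs $\sigma_i$ and at most $7m$ homogeneous equations. Each equation has at most six terms, with coefficients $\pm1$, and each sign occurs in at most three equations.

Let $D$ be the least integer with $D^{d+1}b\ge28m$, where $b=\lfloor\log_8D\rfloor$. Split the equations into at most $D^{d+1}/2$ groups of size at most $b$. Replace a group with left sides $E_0,E_1,\dots$ by the single form $\sum_j8^jE_j$. On sign vectors, this form has absolute value less than $D$, and it vanishes only if every $E_j$ does.

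**Step 2: positions and weights.** Choose $D$ primes in $(D^2,2D^2)$, and let $\Lambda$ be their product. Give the groups distinct labels $(p,r)$, with $p$ one of these primes and $r\in[D]^d$, so that groups sharing a sign receive different primes. A greedy choice works, because at most $D/2$ primes are full and at most $12b$ are excluded by neighboring groups. Write $E_{p,r}$ for the form with label $(p,r)$, or zero if the label is unused.

By the Chinese remainder theorem, assign to each sign $\sigma_i$:

- an integer position $a_i\in[0,8D^6)^d$, with $a_i\equiv r\pmod p$ for each group $(p,r)$ containing it;
- an even weight $x_i\in[0,2\Lambda)$, congruent modulo each $p$ to its coefficient in the group with prime $p$ that contains it, or to zero if there is none.

For every polynomial $F$ whose coefficients have denominators prime to $p$,
$$\sum_i\sigma_ix_iF(a_i)\equiv\sum_{r\in[D]^d}E_{p,r}(\sigma)F(r)\pmod p.\tag{1}$$

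**Step 3: auxiliary points.** Let $T=C_0D$, where the even constant $C_0\ge16$ is chosen at the end. We take $D$ large in terms of $C_0$. Let $B$ be least with $2^B\ge6m(8D^6)^{dT}$. At each position $z\in\{0,\dots,T-1\}^d$, add new signs with weights $\Lambda,\Lambda,2\Lambda,\dots,2^B\Lambda$. Their signed sums are all the multiples of $2\Lambda$ of absolute value at most $2^{B+1}\Lambda$. Congruence (1) remains true with these points included.

Let $F_z$ be the tensor-product Lagrange polynomials of this grid. They are integer valued, being products of binomial coefficients up to sign. Their denominators have only prime factors below $T$, and $|F_z(a_i)|\le(8D^6)^{dT}$.

Suppose the original signs solve the system. By (1), their contribution to $\sum_i\sigma_ix_iF_z(a_i)$ is a multiple of $2\Lambda$, and the new signs at $z$ can cancel it. By interpolation,
$$\sum_i\sigma_ix_iF(a_i)=0\quad\text{for every $F$ of degree less than $T$ in each variable.}\tag{2}$$
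There are now at most $D^{d+2}$ points, of total weight $W\le D^{8dT}$.

**Step 4: the vectors.** Put $\rho=D^{-8d-8}$ and $\delta=D^{-17dT}$. Each point produces two vectors, $\rho(a_i+\delta x_i\mathbf e_1)$ and $\rho a_i$, whose signs we call $\sigma_i$ and $\sigma_i'$. The total $\ell_1$ norm of the vectors is at most $18dD^{-7d}\le1/4$.

For (a), choose signs satisfying (2) and set $\sigma_i'=-\sigma_i$. Write $s_i=\rho\langle a_i,t\rangle$, so that $|s_i|\le D^{-8d-1}$. Taylor's theorem gives
$$\Big|\phi_\sigma(t)-\delta\rho t_1\sum_i\frac{\sigma_ix_i}{1+s_i^2}\Big|\le\delta^2W^2t_1^2.$$
The function $1/(1+s^2)$ is within $|s|^T$ of a polynomial of degree $T-2$. That polynomial contributes zero by (2). Therefore
$$|\phi_\sigma(t)|\le2|t_1|\,\delta D^{-T}.\tag{3}$$

For (b), suppose the $6m$ original signs do not solve the system. Then some $E_{p,r}(\sigma)$ is nonzero modulo $p$. The matrix $(r^{2\alpha})$, indexed by $r\in[D]^d$ and $\alpha\in\{0,\dots,D-1\}^d$, is a tensor power of a Vandermonde matrix. It is invertible modulo $p$ because $p>D^2$. By (1), the integer $\sum_i\sigma_ix_ia_i^{2\alpha}$ is nonzero for some $\alpha$.

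Put $\beta=2\alpha+\mathbf e_1$. Its degree $k$ is odd and at most $2dD$. The Taylor coefficient of $t^\beta$ in $\phi_\sigma$ is
$$\pm\frac{\rho^k}{k}\binom k\beta\Big[\sum_i(\sigma_i+\sigma_i')a_i^\beta+\delta\beta_1\sum_i\sigma_ix_ia_i^{2\alpha}+\mathrm{err}\Big],$$
where
$$|\mathrm{err}|\le\delta^2W^2k^2(9D^6)^k\le\delta D^{-dT+15dD}\le\delta/2.$$
The first term in the bracket is an integer. The second has absolute value between $\delta$ and $1/4$. So the coefficient has absolute value at least $\delta\rho^k/(2k)$.

Let $P$ be the Taylor polynomial of $\phi_\sigma$ of degree $J=D^2$. On $[0,1/\ell]^d$ we have $|P-\phi_\sigma|\le\ell D^{-J}\le\delta^2$. Applying Markov's derivative inequality $k$ times bounds the coefficient above by $(2\ell J^2)^k\sup|P|$, with the supremum over this cube. Expansion in Legendre polynomials gives $\sup|P|\le(J+1)^d(\mathbf E_tP^2)^{1/2}$. Since $\ell\le2D^{d+2}$, it follows that
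$$(\mathbf E_tP^2)^{1/2}\ge2\delta D^{-cD}$$
for an integer $c$ that depends on $d$ but not on $C_0$.

Now fix $C_0\ge c+2$ and put $\gamma=\delta D^{-cD}$. Then $\delta^2\le\gamma$, so $\mathbf E_t\phi_\sigma^2\ge\gamma^2$, which proves (b). Inequality (3) proves (a). Finally, $\log(1/\gamma)=\Theta(D\log D)$ and $m=\Theta(D^{d+1}\log D)$. ∎

### B.2 Proof of Theorem 3 for $K\ge3$

Apply Lemma 8 with $d=K-1$. Take $n=\ell$ and $\eta_i=(u_i,1-\|u_i\|_1)$. Let $\Psi=0$ if any class other than 1 or 2 is predicted. Otherwise let
$$\Psi(C)=\frac12+\frac14\,\mathbf E_t\operatorname{Re}\prod_{j=1}^d(1+\mathrm it_j)^{C_{1j}}(1-\mathrm it_j)^{C_{2j}}.$$
The product has modulus at most $(1+n^{-2})^{n/2}<2$. So $\Psi$ takes values in $[0,1]$. Its values are rational and computable in polynomial time.

Identify predictions 1 and 2 with signs $+1$ and $-1$. By independence,
$$\mathcal U(\sigma)=\tfrac12+\tfrac14\mathbf E_t[r(t)\cos\phi_\sigma(t)],\qquad r(t)=\prod_i|1+\mathrm i\langle u_i,t\rangle|\in[1,2].$$
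Put $U_0=\frac12+\frac14\mathbf E_tr$. Since $|\phi_\sigma|\le1$,
$$\tfrac1{16}\mathbf E_t\phi_\sigma^2\le U_0-\mathcal U(\sigma)\le\tfrac14\mathbf E_t\phi_\sigma^2.$$

If the formula is satisfiable, Lemma 8(a) shows that the optimum is at least $U_0-\gamma^2/(4n^2)$. A prediction with regret at most $\varepsilon=\gamma^2/32$ then uses only classes 1 and 2, and has $\mathbf E_t\phi_\sigma^2<\gamma^2$. It yields a satisfying assignment by Lemma 8(b). As $H_K(\varepsilon)=\Theta(m)$ and $N=m^{O(1)}$, the assumed algorithm contradicts ETH. ∎

### B.3 Proof of Theorem 5

By decreasing $\kappa$, assume that $1/\kappa$ is an integer. Apply Lemma 8 with $d=1$. Create $\ell$ uncertain instances with probabilities
$$\big(\tfrac{1-u_i}2,\tfrac{1-u_i}2,u_i,0,\dots,0\big).$$
For each class, add $n_0=\lceil\gamma^{-3/\kappa}\rceil$ instances that belong to it with certainty. The test set is balanced, and $n=Kn_0+\ell$.

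Given a prediction, put $\sigma_i=1$ if uncertain instance $i$ is predicted as 2, and $\sigma_i=-1$ otherwise. Among the uncertain instances, let $X_1$ count those with $\sigma_i=1$ and $y_i=1$. Let $X_2$ count those with $\sigma_i=-1$ and $y_i=2$, and let $X_3$ count those with $y_i=3$. Every prediction satisfies
$$1-\mathcal U\ge\frac{\mathbf E\max(X_1,X_2)}{n_0+\ell}.\tag{4}$$
Conversely, given $\sigma$, predict the certain instances correctly and the others as 2 or 1 according to $\sigma$. Then
$$1-\mathcal U\le\frac{\mathbf E\max(X_1,X_2)+\ell\,\mathbb P(X_3>X_1)}{n_0}.\tag{5}$$

For integers $k$, Fejér's integral with the substitution $t=\tan(\theta/2)$ gives
$$|k|=\frac1\pi\int_0^\infty\frac{1-\cos(2k\arctan t)}{t^2}\,dt.$$
At $\theta=2\arctan t$, the characteristic function of $X_1-X_2$ is $r(t)e^{\mathrm i\chi(t)}$, where
$$r(t)=\prod_i\sqrt{\frac{1+u_i^2t^2}{1+t^2}},\qquad\chi(t)=\Big(\sum_i\sigma_i\Big)\arctan t-\phi_\sigma(t).$$
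Neither $r$ nor $\mathbf E(X_1+X_2)$ depends on $\sigma$. Hence
$$\mathbf E\max(X_1,X_2)=V_0+I(\sigma),\qquad I(\sigma)=\frac1{2\pi}\int_0^\infty r(t)\,\frac{1-\cos\chi(t)}{t^2}\,dt,$$
where $V_0\in[0,\ell]$ does not depend on $\sigma$.

On $[0,1/\ell]$ we have $r\ge1/2$ and $|\chi|\le2$. We also have $|\chi|\ge|\phi_\sigma|$ there. This is clear if $\sum_i\sigma_i=0$, and otherwise $|\chi|\ge\arctan t-t/4\ge t/4\ge|\phi_\sigma|$. Using $1-\cos\chi\ge\chi^2/4$, every $\sigma$ satisfies
$$I(\sigma)\ge\frac{\ell}{16\pi}\mathbf E_t\phi_\sigma^2\ge\mathbf E_t\phi_\sigma^2.\tag{6}$$

Suppose the formula is satisfiable, and take $\sigma^*$ from Lemma 8(a). Since $r(t)\le(17/32)^{\ell/2}$ for $t\ge1$, we get $I(\sigma^*)\le\gamma^2/\ell^2+e^{-\Omega(\ell)}$. For $\sigma^*$ we also have $\mathbf EX_1\ge\ell/4-1/8$ and $\mathbf EX_3\le1/4$, so Hoeffding's inequality gives $\mathbb P(X_3>X_1)=e^{-\Omega(\ell)}$. Here $\ell\ge m$ and $\log(1/\gamma)=\Theta(\sqrt{m\log m})$. The right side of (5) is thus $(V_0+o(\gamma^2))/n_0$.

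By (4), any prediction with regret at most $n^{-1-\kappa}$ has
$$I(\sigma)\le\ell^2/n_0+n^{-\kappa}+o(\gamma^2)=o(\gamma^2).$$
By (6) and Lemma 8(b), it yields a satisfying assignment. Finally, $\log N=\Theta(\sqrt{m\log m})$, so $N^{o(\log N/\log\log N)}=2^{o(m)}$. The construction also takes time $2^{o(m)}$. ∎

### B.4 Proof of Theorem 3 for $K=2$

We first encode the formula in $O(\sqrt m)$ integers with $O(\sqrt m)$ bits each. We use Vinogradov's theorem (1937): every sufficiently large odd $k$ has $\Omega(k^2/\log^3k)$ ordered representations as a sum of three primes. We also use Chebyshev's bounds $\pi(x)=O(x/\log x)$ and $\operatorname{lcm}(1,\dots,x)=2^{O(x)}$.

**Lemma 9.** *From a 3-CNF formula with $m$ clauses one can compute, in time $2^{O(M)}$ for some $M=\Theta(\sqrt m)$, nonempty sets $X_1,\dots,X_{6M}$ of integers in $[0,2^{O(M)}]$ with the following property. Let $\Lambda=\operatorname{lcm}(1,\dots,6M)$. The formula is satisfiable if and only if there are $x_g\in X_g$ with*
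$$x_v=\sum_{u=1}^{3M}\frac{\Lambda x_u}{v-u}\qquad\text{for all }3M<v\le6M.\tag{7}$$

*Proof.* At a constant-factor cost in $m$, assume that each variable occurs at most three times and each clause has at most three literals. Let $M=\lceil\sqrt{m/c}\rceil$, where $c>0$ is a small constant. Spread the variables evenly over the even sites in $[1,M]$. Each site then accounts for $O(cM)$ occurrences.

**Routing.** Call an odd $k\in[M,3M]$ *good* if it has at least $c_1M^2/\log^3M$ representations as a sum of three primes, all at least $c_0M$. Only $O(c_0M^3/\log^3M)$ triples of primes up to $3M$ contain a prime below $c_0M$. By Vinogradov's theorem, we can therefore fix $c_0,c_1>0$, independent of $c$, so that at most $M/20$ odd values are not good.

For each clause, at least $M/4$ odd sites in $[2M,3M]$ are at a good distance from the sites of all its variables. Independently for each clause, choose such a site uniformly. For each literal, choose one of the above representations of its distance uniformly. This gives a path of three hops of prime length from the variable to the clause. A given literal uses a given triple of primes with probability $O(\log^3M/M^3)$.

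A hop from $u$ to $u+p$ belongs to the *channel* $(p,u\bmod p)$. Fix the hop and its position in a path. Each of the $O(M^2/\log^2M)$ choices of the other two primes determines the starting site, which has $O(cM)$ occurrences. The expected number of uses of this hop is thus $O(c\log M)$. A channel contains $O(1)$ sites, so its expected load is also $O(c\log M)$.

Each clause contributes at most nine hops. By independence,
$$\mathbf E\,2^{8\cdot\mathrm{load}}\le\exp(2^{72}\,\mathbf E\,\mathrm{load})\le M$$
for each channel, once $c$ is small. There are at most $9M^2$ channels. Apply the method of conditional expectations to the sum of these exponentials, as in Raghavan (1988). In polynomial time it finds a routing in which every load is at most $\frac12\log M$.

**Local states.** A state of a site $u\le3M$ gives a bit to each variable placed at $u$ and to each path visiting $u$. It is *legal* if the paths starting at $u$ agree with their variables, and the clauses at $u$ are satisfied by the bits of their paths. Legal states exist. A state has $O(M)$ bits, because $u$ lies in only one channel for each prime. The formula is satisfiable exactly when legal states can be chosen that agree across every hop.

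Number the hops of the channel $(p,r)$ by $j=0,1,\dots$, and form
$$\sum_j2^j(\text{bit at the tail of hop }j-\text{bit at its head})=\sum_{u\equiv r\ (\mathrm{mod}\ p)}f_{p,u},$$
where $f_{p,u}$ depends only on the state of $u$. This sum has absolute value below $\sqrt M<p$. It vanishes modulo $p$ exactly when all hops of the channel agree.

**Encoding.** For each prime $p\in[c_0M,3M]$ and residue $r$, choose $v(p,r)\in(3M,6M]$ congruent to $r$ modulo $p$. Since $p^2>6M$, the integer $\Lambda/(v(p,r)-u)$ is a unit modulo $p$ when $u\equiv r$. It is divisible by $p$ otherwise.

For each legal state of $u$, choose $x\in[0,\Lambda)$ such that
$$\frac{\Lambda x}{v(p,u\bmod p)-u}\equiv f_{p,u}\pmod p$$
for all these primes. Let $X_u$ be the set of the chosen integers. For $v>3M$, let $X_v$ consist of the integers in $[0,3M\Lambda^2]$ that are divisible by every $p$ for which $v=v(p,r)$ for some $r$.

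Modulo $p$, the right side of (7) at $v(p,r)$ is the sum for the channel $(p,r)$. Hence (7) is solvable exactly when legal states make all channel sums vanish. ∎

**The test set.** Let $\delta=2^{-C_1M}$ for a large integer constant $C_1$. The notation $O^*$ hides factors $2^{O(M)}$ that do not depend on $C_1$. Create one instance $i=(g,x)$ for each $x\in X_g$, and set
$$\begin{aligned}b_g&=g,&\xi_i&=b_g+\delta\Lambda x&&\text{if }g\le3M,\\ b_g&=g+\delta,&\xi_i&=b_g+\delta^2x&&\text{if }g>3M.\end{aligned}$$

Let $v$ range over $3M<v\le6M$. The ratio $(v-\xi_i)/(v-b_g)$ equals $1-\delta\Lambda x/(v-g)$ if $g\le3M$. It equals $1+\delta x$ if $g=v$, and $1+O^*(\delta^2)$ otherwise.

Call $S$ a *transversal* if it contains exactly one instance for each $g$. For a transversal, let $k_v$ be the left side of (7) minus the right side, which is an integer. The product $F_v$ of the ratios over $S$ is $1+\delta k_v+O^*(\delta^2)$. Therefore
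$$\sum_v(F_v-1-\ln F_v)=\frac{\delta^2}2\sum_vk_v^2+O^*(\delta^3).\tag{8}$$

Let $c_i$ be a multiple of $\delta^3$ within $\delta^3$ of $\sum_v\ln\frac{v-\xi_i}{v-b_g}$. Then $|c_i|\le1$. Put
$$\tilde\xi_i=\xi_i+\delta^62^g+\delta^{10}c_i,$$
and let instance $i$ be positive with probability $\eta_i=\tilde\xi_i/(7M)$.

**The objective.** We try all $2^{O(M)}$ multiples $t$ of $\delta^2$ in $[0,42M^2]$. For any set $S$ of $6M$ instances, define
$$w=\delta^{-10}\Big(\sum_{i\in S}\tilde\xi_i-t-\delta^6\sum_{g=1}^{6M}2^g\Big),\qquad\tilde F_v=\frac{\prod_{i\in S}(v-\tilde\xi_i)}{\prod_g(v-b_g)},$$
$$V(S)=w-\delta^3w^2-\sum_v(\tilde F_v-1).$$

Suppose $S$ is a transversal with $\sum_{i\in S}\xi_i=t$. Then $w=\sum_{i\in S}c_i$ and $\tilde F_v=F_v+O^*(\delta^5)$. By (8),
$$V(S)=-\frac{\delta^2}2\sum_vk_v^2+O^*(\delta^3).\tag{9}$$

Every other $S$ has $|w|\ge\delta^{-4}/2$. Indeed, a nonzero value of $\sum_{i\in S}\xi_i-t$ has absolute value at least $\delta^2$, and a sum of $6M$ powers of two equals $\sum_g2^g$ only if it uses each $2^g$ once. Moreover,
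$$\prod_g|v-b_g|\ge\delta\,2^{-6M}(v-1)!\,(6M-v)!\ge\delta\,2^{-12M}(6M-1)!,$$
so $\tilde F_v=O^*(1/\delta)$. For these sets, $V(S)\le-\delta^{-5}/8+O^*(1/\delta)<-1$.

**The metric.** Let $S$ be the set predicted positive, and let TP and FN be the counts of true positives and false negatives. By independence,
$$\sum_{i\in S}\eta_i=\mathbf E\,\mathrm{TP},\qquad\Big(\sum_{i\in S}\eta_i\Big)^2=\mathbf E\Big[\mathrm{TP}\Big(\sum_{i=1}^n\eta_i-\mathrm{FN}\Big)\Big],$$
$$\prod_{i\in S}(v-\tilde\xi_i)=\mathbf E\big[v^{6M-\mathrm{TP}}(v-7M)^{\mathrm{TP}}\big].$$
Thus $V(S)=\mathbf E\,\psi(\mathrm{TP},\mathrm{FN})$ for an explicit rational-valued function $\psi$. With $C_1$ now fixed, $|\psi|\le B$ for an integer $B=2^{O(M)}$. Set $\Psi=\frac34+\psi/(4B)$ when exactly $6M$ instances are predicted positive, and $\Psi=0$ otherwise.

Let $\varepsilon=\delta^2/(16B)$. A prediction with regret at most $\varepsilon$ has $6M$ positives and maximizes $V$ to within $\delta^2/4$. Suppose the formula is satisfiable, and take $t=\sum_{i\in S}\xi_i$ for a solution $S$ of (7). By (9), the maximum of $V$ is at least $-O^*(\delta^3)$. For large $C_1$, the returned set must then be a transversal with every $k_v=0$, so it solves (7).

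We have $N=2^{O(M)}$ and $H_2(\varepsilon)=\Theta(M^2)=\Theta(m)$. Running the assumed algorithm for every $t$ decides satisfiability in time $2^{o(m)}$, which contradicts ETH. ∎
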